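# Restricted isometry property and the cost of decoding tensors: low-degree lower bounds for every operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensors of size $n\times n\times n$ whose projective norm is at most $\sqrt s$ times their Euclidean norm admit a measurement operator with the restricted isometry property (RIP) and $O(sn)$ rows. The projective norm is NP-hard to compute, so one would like to choose such an operator with an efficient decoder. For $s\le n$, we show that the number of measurements that governs this question is $s^{3/2}n$. First, we consider an arbitrary operator with RIP and add Gaussian noise of any fixed relative level. Then a polynomial decoder of degree $D$ needs order $s^{3/2}n/D^3$ measurements to do appreciably better than the zero estimate. Second, we construct an operator with RIP and $O(s^{3/2}n)$ rows from which a polynomial-time decoder recovers every unit tensor in the model to any fixed accuracy, with or without that noise. For $n\le s\le n^{3/2}$, both results hold with $sn^{3/2}$ in place of $s^{3/2}n$. They extend to every fixed order $d$, where they match for $s\le n^{2/(d-1)}$. Lastly, with neither noise nor RIP, polynomial decoders still need $\min\{s^2,n^d\}$ measurements up to a power of the degree. The lower bounds are proved for polynomial decoders, not for all polynomial-time algorithms.

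**Keywords** – Restricted isometry property, generalized sparsity, projective tensor norm, low-degree polynomials, Gaussian chaos.

**Mathematics Subject Classification** – 15A69, 46N30, 68Q17, 94A20.

## 1 Introduction

Fix $d\ge3$, and let $H=(\mathbb R^n)^{\otimes d}$ and $N=n^d$. A linear map $A:H\to\mathbb R^m$ satisfies the *restricted isometry property* (RIP) on a set $\Gamma\subset H$, with distortion $\delta\in(0,1)$, when

$$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2\qquad\text{for all }x\in\Gamma .$$

Junge and Lee [15, 16] developed a theory of RIP for sparsity models generated by a convex body $K$. Their motivating example is the convex hull $K$ of the unit product tensors $u_1\otimes\cdots\otimes u_d$. It is the unit ball of the projective, or nuclear, norm $\|\cdot\|_\pi$. For an integer $s\ge1$, the $(K,s)$-*sparse* tensors form the cone

$$\Gamma_s=\{x\in H:\ \|x\|_\pi\le\sqrt s\,\|x\|_2\}.$$

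By Gordon's theorem [11], a Gaussian operator with $O(sn)$ rows has RIP on $\Gamma_s$ for fixed $d$ and $\delta$. At the end of [16, Section 3], Junge and Lee obtain approximate recovery from a multiresolution form of RIP by minimizing the norm of the model. They point out that this may be intractable for tensors (see [10]), and they ask for a practical method with a guarantee.

For Gaussian operators and for randomly sampled entries, the known efficient methods need order $n^{d/2}$ measurements or more already at rank one [3, 22, 23]. There is evidence that this is necessary [3, 20]. That evidence concerns those particular random operators, whereas many other operators have RIP. This paper therefore asks whether *any* operator with RIP and near $sn$ rows can be decoded efficiently, and, if not, how many rows are needed.

We consider the observation

$$y=Ax+\nu m^{-1/2}g,\qquad g\sim\mathrm{Normal}(0,I_m),\qquad 0\le\nu\le1. \tag{1}$$

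For a unit tensor $x\in\Gamma_s$ and an operator with RIP, $\nu$ is essentially the ratio of the norm of the noise to that of the signal. The answer is expressed through

$$m_*=s\cdot\min\{n\sqrt s,\ n^{d/2}\}. \tag{2}$$

The results are stated below and proved in the following sections.

### 1.1 A lower bound for every operator with RIP

We measure computational difficulty by the degree of a polynomial decoder, following [17, 27]. Polynomials of polylogarithmic degree can implement spectral methods and many iterative methods, and their failure is a standard form of evidence for hardness. It does not rule out all efficient algorithms [5].

Let $r=\lfloor s/2\rfloor$. Let $z_1,\dots,z_r$ be independent copies of $z=g_1\otimes\cdots\otimes g_d$, whose factors are independent standard Gaussian vectors in $\mathbb R^n$. Put

$$x=(rN)^{-1/2}\sum_{l=1}^r z_l . \tag{3}$$

Then $\mathbb E\|x\|_2^2=1$. With probability $1-O_d(1/n)$, we have $x\in\Gamma_s$ and $\|x\|_2\le2$ (Remark 2.4).

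**Theorem 1.1.** *Let $2\le s\le n^{d/2}$, $\nu>0$ and $D\ge1$. Suppose that $A:H\to\mathbb R^m$ satisfies*

$$\|Ah\|_2^2\le2\|h\|_2^2\quad\text{whenever } h\text{ is a sum of at most } s\text{ mutually orthogonal product tensors}. \tag{4}$$

*Let $x$ and $y$ be given by (3) and (1). If $m\le\nu^2m_*/(24D^d)$, then every polynomial map $f:\mathbb R^m\to H$ of degree at most $D$ satisfies*

$$\mathbb E\|f(y)-x\|_2^2\ \ge\ 1-\frac{12\,m}{\nu^2m_*}.$$

The zero estimate has mean squared error one. The coefficients of $f$ may depend on $A$ in any way, so the theorem allows unlimited preprocessing of the operator.

The tensors in (4) belong to $\Gamma_s$ and have CP rank at most $s$. Hence (4) follows from RIP on $\Gamma_s$. It also follows from RIP for rank $s$ in the CP, Tucker or tensor train format. Theorem 1.1 thus covers the group structured operators of [15, 16], the operators of [26] and the modewise operators of [14], whenever they have the corresponding RIP.

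### 1.2 An operator with RIP and a polynomial-time decoder

The unit vectors of $\Gamma_s$ lie in the convex set

$$T_s=\{x\in H:\ \|x\|_2\le1,\ \|x\|_\pi\le\sqrt s\}.$$

**Theorem 1.2.** *For $s\ge1$ and $\delta\in(0,1)$, there are a random operator $A:H\to\mathbb R^m$ with*

$$m\le C_d\,\delta^{-(d+4)}\,s\cdot\min\{n\sqrt s+s^{d/2},\ n^{d/2}\} \tag{5}$$

*and a decoder running in time polynomial in $n$, $s$ and $1/\delta$ for fixed $d$, such that the following hold with probability at least $1-e^{-n}$ over $A$ and $g$.*

*i) $A$ has RIP on $\Gamma_s$ with distortion $\delta$.*

*ii) Simultaneously for all $x\in T_s$ and all $\nu\in[0,1]$, the decoder maps the observation (1) to a tensor $\hat x$ with $\|\hat x-x\|_2\le\delta$.*

At $\nu=0$, this is a uniform guarantee with additive error, of the kind given by the nonconvex program in [16], and it is now attained in polynomial time.

For fixed $\delta$, the bound (5) has the order of $m_*$ for every $s$ when $d=3$, and for $s\le n^{2/(d-1)}$ in general. For third-order tensors, at fixed $\delta$ and $\nu>0$, the comparison is as follows. The last row omits the factor $D^{-3}$.

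| | $2\le s\le n$ | $n\le s\le n^{3/2}$ |
|---|---|---|
| Gaussian operator, unrestricted decoder | $sn$ | $sn$ |
| Gaussian operator, semidefinite decoder as in [3] | $sn^{3/2}$ | $sn^{3/2}$ |
| Operator of Theorem 1.2, polynomial time | $s^{3/2}n$ | $sn^{3/2}$ |
| Low-degree lower bound for every operator with RIP | $s^{3/2}n$ | $sn^{3/2}$ |

Thus, for $s\le n$, a suitable choice of the operator reduces the computational overhead from $\sqrt n$ to $\sqrt s$. In the low-degree sense, no operator with RIP reduces it further.

Earlier work on designed measurements has different guarantees. Shah, Rao and Tang [28] recover a fixed tensor of exact low rank with linearly independent factors. Streaming sketches such as [4] approximate each fixed tensor with high probability. Forbes and Shpilka [9] give exact algebraic recovery. These results do not provide RIP. The iterative thresholding guarantees in [14, 26] use RIP together with an extra hypothesis on the thresholding step. The preprint [6] states a bound of order $nr^2+r^{d+1}$ for exact multilinear rank $r$.

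### 1.3 Noiseless measurements without RIP

Noise is what makes RIP relevant in Theorem 1.1. Without it, one can append arbitrary rows with tiny weights and hardly change the distortion. Our last result gives a lower bound that needs neither assumption.

Let $1\le k\le n$ and $r>0$. Let $z_1,z_2,\dots$ be independent product tensors whose factors are independent and uniform on $\{\pm1\}^k\times\{0\}^{n-k}$. For an independent Poisson variable $J$ with mean $r$, put

$$x=(rk^d)^{-1/2}\sum_{l=1}^Jz_l . \tag{6}$$

**Theorem 1.3.** *Let $D\ge1$, and suppose that $\eta:=8D^{1+d/2}k^{d/2}/r<1$. For every linear map $A:H\to\mathbb R^m$ and every polynomial map $f:\mathbb R^m\to H$ of degree at most $D$, the tensor (6) satisfies*

$$\mathbb E\|f(Ax)-x\|_2^2\ \ge\ (1-\eta^2)\Big(1-\frac m{k^d}\Big).$$

Here $\|x\|_\pi\le J/\sqrt r$, and $\|x\|_2^2$ has mean one and variance $1/r+2/k^d$. With $r=s/2$, it follows that $x\in\Gamma_s$ with probability tending to one as $s,k\to\infty$. Take the largest $k\le n$ for which $\eta\le1/2$. Then a mean squared error below $1/2$ requires

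$$m\gtrsim_d\min\{s^2/D^{d+2},\ n^d\}.$$

We leave two questions open. Theorem 1.2 does not cover adversarial noise of constant size. Also, for $d\ge4$ and $s>n^{2/(d-1)}$, our upper and lower bounds need not match.

### 1.4 Notation

We write $\|\cdot\|_2$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L_p}$ for the $L_p$-norm of a random variable. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. A subscript $d$ allows dependence on $d$. For a bounded set $T$, let $\mathrm{rad}(T)=\sup_{u\in T}\|u\|_2$ and $w(T)=\mathbb E\sup_{u\in T}|\langle g,u\rangle|$, where $g$ is standard Gaussian. A *normalized Gaussian matrix* with $m$ rows has independent $\mathrm{Normal}(0,1/m)$ entries.

## 2 Low-degree lower bound for restricted isometries

We reveal all but one of the summands in (3) and bound the correlation of a polynomial with the remaining summand. The cumulants of a Gaussian product tensor are sums over graphs. The main point is that RIP controls the contribution of every graph, whatever the structure of the operator.

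Let $B:H\to\mathbb R^m$ have rows $b_1,\dots,b_m\in H$. For a nonempty proper subset $S$ of the modes, write $H=H_S\otimes H_{S^c}$ and regard each $b_j$ as a matrix from $H_S$ to $H_{S^c}$. Define

$$\Phi_S(X)=\sum_{j=1}^mb_jXb_j^\top,\qquad \Lambda(B)=\max_S\ \sup_{\|X\|_2\le1}\|\Phi_S(X)\|_2 ,$$

where $X$ ranges over operators on $H_S$. The matrix of $\Phi_S$ is a rearrangement of the entries of $B^\top B$.

**Lemma 2.1.** *If $A$ satisfies (4), then $\Lambda(A)\le4N/\min\{n\sqrt s,\,n^{d/2}\}$.*

*Proof.* Let $b_j$ be the rows of $A$ and let $t=|S|$. By the Cauchy–Schwarz inequality,

$$\langle Y,\Phi_S(X)\rangle=\sum_j\langle Yb_j,b_jX\rangle\le\Big\|\sum_jb_jb_j^\top\Big\|^{1/2}\Big\|\sum_jb_j^\top b_j\Big\|^{1/2}\|X\|_2\|Y\|_2 . \tag{7}$$

For a unit vector $\xi\in H_S$, we have $\sum_j\|b_j\xi\|_2^2=\sum_e\|A(\xi\otimes e)\|_2^2$, where $e$ runs over the $n^{d-t}$ standard basis vectors of $H_{S^c}$.

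Splitting $\xi$ into fibers along one mode writes $\xi\otimes e$ as a sum of $n^{t-1}$ mutually orthogonal product tensors. Arrange them in $\lceil n^{t-1}/s\rceil$ groups of size at most $s$, and apply (4) to each group. The triangle and Cauchy–Schwarz inequalities give $\|A(\xi\otimes e)\|_2^2\le2\lceil n^{t-1}/s\rceil$. The same argument applies to $S^c$. Therefore

$$\Big\|\sum_jb_j^\top b_j\Big\|\le4n^{d-t}\max\Big\{1,\frac{n^{t-1}}s\Big\},\qquad\Big\|\sum_jb_jb_j^\top\Big\|\le4n^{t}\max\Big\{1,\frac{n^{d-t-1}}s\Big\}.$$

The product of the two maxima is at most $\max\{1,n^{d-2}/s\}$. By (7), $\Lambda(A)\le4n^{d/2}\max\{1,n^{d/2-1}/\sqrt s\}$, which is the assertion. □

Let $a$ be odd, and let $\tau=(\tau_1,\dots,\tau_d)$ be a tuple of perfect matchings of $\{0,1,\dots,a\}$. We view $\tau$ as a multigraph in which the edges of $\tau_i$ have color $i$. Define $\omega_\tau\in H^{\otimes(a+1)}$ as follows. Its entry at the multi-indices $e_0,\dots,e_a\in\{1,\dots,n\}^d$ equals one if, for every $i$ and every edge $\{u,v\}$ of color $i$, the $i$th coordinates of $e_u$ and $e_v$ agree. All other entries are zero.

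The next lemma evaluates a graph as a composition of operators. This device is due to Mingo and Speicher [21].

**Lemma 2.2.** *If $\tau$ is connected, then $\|(I\otimes B^{\otimes a})\omega_\tau\|_2^2\le n^{d/2}\Lambda(B)^a$.*

*Proof.* We first check that $\tau$ has no cut vertex. Delete a vertex $v$ and let $C$ be a component of what remains. Each color is a perfect matching, so the edge of that color at $v$ enters $C$ exactly when $|C|$ is odd. At least one edge at $v$ enters $C$. Hence all of them do, and $C$ is the only component.

Let $v_*$ be the neighbor of $0$ in color $1$. By the theorem of Lempel, Even and Cederbaum [18], the vertices of a connected graph without a cut vertex can be ordered so that the two ends of a prescribed edge come first and last, and every other vertex has both an earlier and a later neighbor. Take such an order from $0$ to $v_*$. Direct each edge toward its later end, except that the edge of color $1$ between $0$ and $v_*$ is directed toward $0$. Every vertex other than $0$ now has an incoming edge and an outgoing edge.

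Put $M=B^\top B$. The quantity to be bounded is $\langle\omega_\tau,(I\otimes M^{\otimes a})\omega_\tau\rangle$. This is a tensor contraction on $\tau$ in which every edge carries a pair of indices in $\{1,\dots,n\}^2$. Each vertex $v\ne0$ carries the array $M$. The vertex $0$ carries the product of $d$ copies of $I_n\in\mathbb R^{n\times n}$, one for each of its edges.

Begin with the $d-1$ copies of $I_n$ on the edges leaving $0$. Their product has norm $n^{(d-1)/2}$. Process the other vertices in order. If $S$ is the set of incoming colors at a vertex, then this vertex applies $\Phi_S$ to its incoming edges and the identity to all other open edges. The norm grows by a factor of at most $\Lambda(B)$. After $a$ steps, only the edge entering $0$ is open. Pairing it with $I_n$ costs a factor $\sqrt n$. □

We use the following result for the additive Gaussian model.

**Theorem 2.3** (Schramm and Wein [27, Theorem 2.2])**.** *Let $\xi\in\mathbb R$ and $X\in\mathbb R^m$ be jointly distributed with all moments finite, and let $g$ be an independent standard Gaussian vector. For $\alpha\in\mathbb Z_{\ge0}^m$, let $\kappa_\alpha$ be the joint cumulant of $\xi$ and $\alpha_j$ copies of each $X_j$. Then every real polynomial $p$ of degree at most $D$ satisfies*

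$$\big(\mathbb E\,\xi\,p(X+g)\big)^2\le\mathbb E\,p(X+g)^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$

*Proof of Theorem 1.1.* Put $B=\big(m/(\nu^2rN)\big)^{1/2}A$ and $\Lambda=\Lambda(B)$. Since $r\ge s/3$, Lemma 2.1 and the assumption on $m$ give

$$\Lambda\le\frac{12\,m}{\nu^2m_*}\le\frac1{2D^d}. \tag{8}$$

Let $\kappa_{a+1}\in H^{\otimes(a+1)}$ be the cumulant tensor of $z$ of order $a+1$. Apply Theorem 2.3 with $X=Bz$ and with $\xi$ equal to each entry of $z$. By the Cauchy–Schwarz inequality and the multilinearity of cumulants, every polynomial map $p:\mathbb R^m\to H$ of degree at most $D$ satisfies

$$\big(\mathbb E\langle p(Bz+g),z\rangle\big)^2\le\Theta\,\mathbb E\|p(Bz+g)\|_2^2,\qquad\Theta=\sum_{a=0}^D\frac{\|(I\otimes B^{\otimes a})\kappa_{a+1}\|_2^2}{a!}. \tag{9}$$

By the Leonov–Shiryaev formula [19], a joint cumulant of products of centered Gaussian variables is the sum over the Wick pairings that connect all the products. Only factors in the same mode can be paired here. Thus $\kappa_{a+1}=0$ for even $a$, and

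$$\kappa_{a+1}=\sum_{\tau\ \mathrm{connected}}\omega_\tau$$

for odd $a$. There are at most $(a!!)^d\le a^{d(a-1)/2}$ terms. The triangle inequality, Lemma 2.2 and (8) yield

$$\Theta\le n^{d/2}\Lambda\sum_{a\ge1}(D^d\Lambda)^{a-1}\le2n^{d/2}\Lambda .$$

Now $\sqrt m\,y/\nu=\sum_lBz_l+g$. Conditionally on all summands except $z_l$, the estimate $f(y)$ is a polynomial of degree at most $D$ in $Bz_l+g$. Apply (9) conditionally, and then Jensen's inequality. With $\rho^2=\mathbb E\|f(y)\|_2^2$, this gives $\mathbb E\langle f(y),z_l\rangle\le\rho\sqrt\Theta$ for every $l$. Hence $\mathbb E\langle f(y),x\rangle\le\rho\sqrt{r\Theta/N}$, and

$$\mathbb E\|f(y)-x\|_2^2\ge1-2\rho\sqrt{r\Theta/N}+\rho^2\ge1-\frac{r\Theta}N\ge1-\frac{s\Lambda}{n^{d/2}}.$$

The assertion follows from $s\le n^{d/2}$ and (8). □

**Remark 2.4.** Let $Q=(rN)^{-1}\sum_l\|z_l\|_2^2$. Then $\|x\|_\pi^2\le rQ$ by the Cauchy–Schwarz inequality. Moreover, $\mathbb EQ=1$, $\mathrm{Var}\,Q\le(1+2/n)^d-1$ and $\mathbb E(\|x\|_2^2-Q)^2\le2/N$. By Chebyshev's inequality, $Q\le2\|x\|_2^2\le8$ with probability $1-O_d(1/n)$. On this event, $x\in\Gamma_s$ and $x/2\in T_s$. Thus Theorem 1.2, applied to $y/2$, covers the signals used in the lower bound.

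## 3 A restricted isometry with a polynomial-time decoder

The construction follows the extremal case of Lemma 2.1. We keep one mode and compress the others to dimension $q$ of order $sn$, which preserves RIP. A second Gaussian map measures the resulting $n\times q$ matrix. A matrix of this size and rank $s$ has order $sq\asymp s^2n$ parameters. However, we only need its column space, and we will show that order $s\sqrt{nq}\asymp s^{3/2}n$ measurements suffice for that.

Two-stage operators appear in [2, 14]. That one singular subspace of a rectangular matrix can be easier to estimate than the other is known from [7, 22]. Here this effect must hold uniformly over a convex body, when the perturbation is produced by the measurement operator itself.

### 3.1 Uniform estimates for Gaussian matrices

Throughout this subsection, $T$ and $T'$ are subsets of a Euclidean space with radii at most $2$ and widths at most $w$, where $1\le w^2\le m$. We put $p=w^2$. By Markov's inequality, an $L_p$-bound $\beta$ gives the bound $e\beta$ with probability at least $1-e^{-w^2}$. Let $G$ and $G'$ be independent normalized Gaussian matrices with $m$ rows, and let $\Delta=G^\top G-I$.

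**Lemma 3.1.** *For every fixed $W\in\mathbb R^{m\times m}$,*

$$\|w(GT)\|_{L_p}\lesssim w, \tag{10}$$

$$\Big\|\sup_{u\in T,\,v\in T'}|\langle Gu,WG'v\rangle|\Big\|_{L_p}\lesssim\frac{\|W\|\,w}{\sqrt m}, \tag{11}$$

$$\Big\|\sup_{u\in T,\,v\in T'}|\langle u,\Delta v\rangle|\Big\|_{L_p}\lesssim\frac w{\sqrt m}. \tag{12}$$

*Proof.* For a standard Gaussian $g\in\mathbb R^m$, the vector $G^\top g$ has the law of $m^{-1/2}\|g\|_2\,g'$, with $g'$ an independent standard Gaussian vector. Jensen's inequality and Gaussian concentration give (10).

Chevet's inequality [30, Section 8.7] and Gaussian concentration give, for every bounded $V\subset\mathbb R^m$,

$$\Big\|\sup_{u\in T,\,v\in V}|\langle Gu,v\rangle|\Big\|_{L_p}\lesssim m^{-1/2}\big(w\cdot\mathrm{rad}(V)+w(V)\big).$$

Taking $V$ to be the unit ball shows that $\|\mathrm{rad}(GT)\|_{L_p}\lesssim1$. Next condition on $G'$ and take $V=WG'T'$. Its radius and width are at most $\|W\|$ times those of $G'T'$. Integrating over $G'$ proves (11).

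Finally, if $G=(G_1+G_2)/\sqrt2$ with independent normalized Gaussian matrices $G_1,G_2$, then

$$\Delta=2\,\mathbb E[G_1^\top G_2\mid G]. \tag{13}$$

Thus (12) follows from (11) and Jensen's inequality. □

The next lemma is the key estimate for the decoder. It remains useful when the rank $R$ is much larger than $m$. Its proof uses the decoupling of Gaussian chaos; see [1].

**Lemma 3.2.** *Let $\mathcal X$ be a family of at most $81^{p}$ operators, each with norm at most one and rank at most $R$. Define*

$$\mathcal E(u,X)=\langle G^\top Gu,\,XG^\top Gu\rangle-\frac{\operatorname{tr}X}m\|Gu\|_2^2-\langle u,Xu\rangle .$$

*With probability at least $1-e^{-w^2}$,*

$$\sup_{u\in T,\,X\in\mathcal X}|\mathcal E(u,X)|\lesssim\Big(1+\sqrt{R/m}\Big)\frac w{\sqrt m}.$$

*Proof.* Since $|\mathcal X|^{1/p}\le81$, it suffices to prove the corresponding $L_p$-bound for one $X$. Write $G=(G_1+G_2+G_3+G_4)/2$ with independent normalized Gaussian matrices, and set

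$$F(u)=16\,\mathbb E\big[\langle G_1u,\,G_2XG_3^\top G_4u\rangle\ \big|\ G\big].$$

The matrices $2G_i-G$ are independent of $G$. For $i\ne j$, corresponding entries of $2G_i-G$ and $2G_j-G$ have covariance $-1/m$. Hence $F(u)$ is the Wick-ordered form of $\langle G^\top Gu,XG^\top Gu\rangle$. Collecting the six single contractions and the three double contractions in Wick's formula gives

$$\mathcal E(u,X)=F(u)+\Big(1+\frac1m\Big)\langle u,(X\Delta+\Delta X)u\rangle+\frac{\langle u,Xu\rangle}m+\frac{\|u\|_2^2}m\operatorname{tr}(\Delta X). \tag{14}$$

Put $\beta=1+\sqrt{R/m}$. Since $p\le m$, the usual norm bound for Gaussian matrices shows that $\|XG_3^\top\|$ has $L_p$-norm $O(\beta)$. The range of $XG_3^\top$ has dimension at most $m$. Conditioning on $G_3$ therefore gives the same bound for $\|G_2XG_3^\top\|$. Apply (11) with $W=G_2XG_3^\top$, followed by Jensen's inequality, to obtain

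$$\big\|\sup_{u\in T}|F(u)|\big\|_{L_p}\lesssim\beta w/\sqrt m .$$

The second term in (14) contributes $O(w/\sqrt m)$ by (12), applied with $T'=XT$ and $T'=X^\top T$. The third term is at most $4/m$ in absolute value.

For the last term, use (13). Conditionally on $G_1$, the variable $\operatorname{tr}(G_1^\top G_2X)$ is centered Gaussian with variance $\|G_1X^\top\|_2^2/m\le\|G_1X^\top\|^2$. Thus the last term contributes $O(\beta w/m)$. □

### 3.2 A semidefinite relaxation in low dimension

Once the mode subspaces are found, it remains to estimate a tensor in $(\mathbb R^k)^{\otimes d}$ for some $k\le n$. We use a relaxation of the kind introduced in [3, 13].

Let $\ell=k^{\lfloor d/2\rfloor}$. Let $t=k$ if $d$ is odd and $t=1$ if $d$ is even. Regard $c\in(\mathbb R^k)^{\otimes d}$ as a matrix from $\mathbb R^t$ to $\mathbb R^\ell\otimes\mathbb R^\ell$. For an operator $\sigma$ on $\mathbb R^\ell\otimes\mathbb R^\ell$, let $\sigma^{\mathrm{pt}}$ be its transpose in the second factor. Define $\mathcal C$ as the set of $c$ with $\|c\|_2\le1$ for which there are symmetric matrices $\sigma$ and $Z$ satisfying

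$$\begin{pmatrix}\sigma&c\\c^\top&Z\end{pmatrix}\succeq0,\qquad\sigma^{\mathrm{pt}}\succeq0,\qquad\operatorname{tr}\sigma=1,\qquad\operatorname{tr}Z\le s. \tag{15}$$

Let $\mathcal D\subset H$ consist of all tensors $(V_1\otimes\cdots\otimes V_d)c$, where $c\in\mathcal C$ and each $V_i:\mathbb R^k\to\mathbb R^n$ is a contraction.

**Lemma 3.3.** *The set $\mathcal C$ is convex and symmetric. It contains every $c$ with $\|c\|_2\le1$ and $\|c\|_\pi\le\sqrt s$. Moreover,*

$$w(\mathcal C)^2\lesssim sk^{d/2},\qquad w(\mathcal D)^2\lesssim_dsk^{d/2}+kn .$$

*Proof.* The set of $c$ for which (15) is solvable is convex and symmetric. For unit vectors $u,v,v'$, it contains $\sqrt s\,(v\otimes v')u^\top$, with $\sigma=vv^\top\otimes v'v'^\top$ and $Z=s\,uu^\top$. This proves the inclusion.

Let $\Xi$ be a standard Gaussian $\ell^2\times t$ matrix. Positivity in (15) implies $\langle c,\Xi\rangle^2\le s\operatorname{tr}(\sigma\Xi\Xi^\top)$. Since $\sigma^{\mathrm{pt}}$ is positive with trace one,

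$$\operatorname{tr}(\sigma\Xi\Xi^\top)\le t+\|(\Xi\Xi^\top-tI)^{\mathrm{pt}}\|.$$

View the columns of $\Xi$ as $\ell\times\ell$ matrices $\Xi_1,\dots,\Xi_t$. Decouple as in (13) and permute the columns of the resulting matrix. This gives

$$\mathbb E\|(\Xi\Xi^\top-tI)^{\mathrm{pt}}\|\le2\,\mathbb E\Big\|\sum_{j=1}^t\Xi_j\otimes\Xi_j'^\top\Big\|,$$

where $\Xi'$ is an independent copy of $\Xi$.

An inequality of Haagerup and Thorbjørnsen [12] (see also [24]) states that, for fixed $\ell\times\ell$ matrices $E_j$,

$$\mathbb E\Big\|\sum_j\Xi_j\otimes E_j\Big\|\lesssim\sqrt\ell\,\max\Big\{\Big\|\sum_jE_jE_j^\top\Big\|,\Big\|\sum_jE_j^\top E_j\Big\|\Big\}^{1/2}.$$

The real case follows from the complex case by Jensen's inequality. With $E_j=\Xi_j'^\top$, the right-hand side has expectation $O(\ell\sqrt t)=O(k^{d/2})$. As $t\le k^{d/2}$, the bound for $w(\mathcal C)$ follows.

For a standard Gaussian $g\in H$, put

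$$Y(V_1,\dots,V_d)=\sup_{c\in\mathcal C}|\langle g,(V_1\otimes\cdots\otimes V_d)c\rangle|.$$

This is a seminorm in each $V_i$. Its supremum over contractions is therefore at most twice its maximum over a product of $1/(2d)$-nets in operator norm. That product has at most $(1+4d)^{dkn}$ elements. For fixed contractions, $Y$ is $1$-Lipschitz in $g$ and has mean at most $w(\mathcal C)$. Gaussian concentration now gives $w(\mathcal D)\lesssim_dw(\mathcal C)+\sqrt{kn}$. □

### 3.3 The operator and its decoder

We first attain the first term of the minimum in (5). Set

$$\varepsilon=\frac{\delta^2}{4(7d+2)},\qquad k_0=\lceil s/\varepsilon\rceil,\qquad k=\min\{k_0,n\},\qquad q=\lceil C_d\,\varepsilon^{-2}sn\rceil,$$

$$m_0=\Big\lceil C_d'\big(\varepsilon^{-1}k_0\sqrt{qn}+\varepsilon^{-2}k_0n+\varepsilon^{-2}sk^{d/2}\big)\Big\rceil, \tag{16}$$

with sufficiently large constants. Then $m_0\lesssim_d\delta^{-(d+4)}s\,(n\sqrt s+s^{d/2})$.

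Let $x_{(i)}\in\mathbb R^{n\times n^{d-1}}$ be the unfolding of $x$ along mode $i$. Take normalized Gaussian matrices $\Omega_1,\dots,\Omega_d$ with $q$ rows and $G_0,\dots,G_d$ with $m_0$ rows, all independent. Define

$$L_0x=x,\qquad L_ix=x_{(i)}\Omega_i^\top\in\mathbb R^{n\times q},\qquad Ax=\frac1{\sqrt{d+1}}\,(G_iL_ix)_{i=0}^d .$$

Thus $m=(d+1)m_0$. After multiplication by $\sqrt{d+1}$, the $i$th block of (1) is

$$y_i=G_iL_ix+\nu m_0^{-1/2}g^{(i)} .$$

The decoder has two steps.

1. For $i=1,\dots,d$, form the $n\times q$ matrix $G_i^\top y_i$. Let the columns of $V_i\in\mathbb R^{n\times k}$ be its $k$ leading left singular vectors. Put $V=V_1\otimes\cdots\otimes V_d$.
2. Let $\hat c$ be the point of $\mathcal C$ nearest to $V^\top G_0^\top y_0$. Return $\hat x=V\hat c$.

The second step is a semidefinite program. It projects a linear estimate onto a convex set, as in [25]. Both steps can be carried out to inverse polynomial accuracy in polynomial time. We analyze the exact steps and obtain the error $\delta/2$, which leaves room for this approximation.

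*Proof of Theorem 1.2.* We use $O(d)$ events from Lemmas 3.1 and 3.2. For each of them, $w^2$ is taken to be at least a large multiple of $n$, depending on $d$. They then hold together with probability at least $1-e^{-n}$.

**Step 1: the inner maps.** Iterating Chevet's inequality shows that the unit product tensors of any order at most $d$ have width $O_d(\sqrt n)$. Hence $T_s$ and its analogue of order $d-1$ have width $O_d(\sqrt{sn})$. By (12), homogeneity and the choice of $q$,

$$\big|\|\Omega_ih\|_2^2-\|h\|_2^2\big|\le\varepsilon\big(\|h\|_2^2+\|h\|_\pi^2/s\big)$$

for every tensor $h$ of order $d-1$.

Let $h_1,\dots,h_n$ be the slices of $x$ along mode $i$. The function $(\sum_j\|h_j\|_\pi^2)^{1/2}$ is a norm of $x$ that equals one on unit product tensors. It is therefore at most $\|x\|_\pi$. Summing over the slices gives

$$\big|\|L_ix\|_2^2-\|x\|_2^2\big|\le2\varepsilon\qquad\text{for all }x\in T_s . \tag{17}$$

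Let $\Sigma$ be the set of unit product tensors of order $d-1$. We have $\mathrm{rad}(\Omega_i\Sigma)\le2$, and (10) gives $w(\Omega_i\Sigma)\lesssim_d\sqrt n$. The set $L_iT_s$ is contained in

$$\sqrt s\,\mathrm{conv}\{uv^\top:\ \|u\|_2=1,\ v\in\Omega_i\Sigma\}.$$

Chevet's inequality therefore yields

$$w(L_iT_s)\lesssim_d\sqrt{sn}. \tag{18}$$

From now on, fix $\Omega_1,\dots,\Omega_d$ satisfying (17) and (18).

**Step 2: RIP.** By (12), (16) and (18), we have $\big|\|G_iL_ix\|_2^2-\|L_ix\|_2^2\big|\le\varepsilon$ for all $x\in T_s$ and $i=0,\dots,d$. Together with (17), this proves i) with distortion $3\varepsilon$.

**Step 3: the mode subspaces.** We treat the noise as one more column of the Gaussian matrix. The matrix $\tilde G_i=[\,G_i,\ m_0^{-1/2}g^{(i)}\,]$ is normalized Gaussian, and $y_i=\tilde G_i(L_ix,\nu)$.

Fix $i\ge1$. Apply Lemma 3.2 to $\tilde G_i$ with $T=L_iT_s\times[0,1]$ and with $w^2$ a sufficiently large multiple of $k_0n$. The operators $X$ are

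$$(Y,\nu)\mapsto(UU'^\top Y,\,0),\qquad Y\in\mathbb R^{n\times q},$$

where $U$ and $U'$ range over a $1/4$-net of the contractions in $\mathbb R^{n\times k}$. There are at most $81^{kn}$ of these operators, and their ranks are at most $kq$. The quantity $\mathcal E$ is bilinear in $(U,U')$, so the bound extends to all contractions at the cost of a factor two. By (16), it is at most $\varepsilon$.

In particular, for every orthogonal projection $P$ of rank $k$, every $x\in T_s$ and every $\nu\in[0,1]$,

$$\Big|\|PG_i^\top y_i\|_2^2-\frac{kq}{m_0}\|y_i\|_2^2-\|PL_ix\|_2^2\Big|\le\varepsilon . \tag{19}$$

The middle term can be much larger than one, but it does not depend on $P$.

Let $P_i=V_iV_i^\top$, and let $P_*$ project onto the $k$ leading left singular vectors of $x_{(i)}$. Since $P_i$ maximizes the first term in (19),

$$\|P_iL_ix\|_2^2\ge\|P_*L_ix\|_2^2-2\varepsilon .$$

A projection in one mode maps $T_s$ into itself. Thus (17) gives $\|P_ix_{(i)}\|_2^2\ge\|P_*x_{(i)}\|_2^2-6\varepsilon$.

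The singular values of $x_{(i)}$ sum to at most $\sqrt s$. Hence $\|(I-P_*)x_{(i)}\|_2^2\le s/k_0\le\varepsilon$, and so $\|(I-P_i)x_{(i)}\|_2^2\le7\varepsilon$. The projections in different modes commute. Therefore

$$\|x-VV^\top x\|_2^2\le7d\,\varepsilon . \tag{20}$$

**Step 4: the core.** Apply (12) to $\tilde G_0$ with $T=T_s\times[0,1]$ and $T'=\mathcal D\times\{0\}$. Lemma 3.3 and (16) give

$$|\langle G_0^\top y_0-x,h\rangle|\le\varepsilon\qquad\text{for all }x\in T_s,\ \nu\in[0,1],\ h\in\mathcal D . \tag{21}$$

The tensor $c_*=V^\top x$ belongs to $\mathcal C$. By the characterization of the nearest point in a convex set, followed by (21),

$$\|\hat c-c_*\|_2^2\le\langle V^\top G_0^\top y_0-c_*,\,\hat c-c_*\rangle=\langle G_0^\top y_0-x,\,V\hat c-Vc_*\rangle\le2\varepsilon .$$

Combining this with (20) gives $\|\hat x-x\|_2^2\le(7d+2)\varepsilon=\delta^2/4$.

To attain the second term of the minimum in (5), take $k=n$, $V=I$ and $A=G_0$ with $\lceil C_d\,\varepsilon^{-2}sn^{d/2}\rceil$ rows. Steps 2 and 4 then apply, with $\mathcal C$ in place of $\mathcal D$. □

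**Remark 3.4.** In this last variant, one may project onto $T_s$ itself. The same proof then needs only $O_d(\delta^{-4}sn)$ rows, although the projection is no longer known to be efficient. Thus the obstruction in Theorem 1.1 does not come from a lack of information in the noisy measurements.

## 4 Low-degree lower bound without noise

Theorem 2.3 is not available without Gaussian noise. We construct instead a random vector that gives an integration-by-parts formula for all polynomials of degree at most $D$. Building a dual certificate from the hidden variables is an idea of Wein [31] and of Sohn and Wein [29]. The threshold $r\approx k^{d/2}$ is the one found for tensor decomposition in [31].

A comparison with a Gaussian tensor through hypothesis testing would not give this threshold. Random low-rank tensors remain distinguishable from Gaussian tensors at much larger ranks [31]; see [8] for related testing problems.

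In this section we work in $(\mathbb R^k)^{\otimes d}$ and write $\bar x=r^{-1/2}\sum_{l\le J}z_l$. The entries $z_e$ of a random sign product tensor $z$ are distinct nontrivial characters of $\{\pm1\}^{kd}$.

**Lemma 4.1.** *Under the hypothesis of Theorem 1.3, there are pairwise orthogonal random variables $\varphi_e$, indexed by the entries, such that $\mathbb E\varphi_e^2\le(1-\eta^2)^{-1}$ and*

$$\mathbb E\,\varphi_e\,p(\bar x)=\mathbb E\,\partial_ep(\bar x) \tag{22}$$

*for every polynomial $p$ of degree at most $D$.*

*Proof.* Define random variables $H_\alpha$ by

$$F_t=\prod_{l\le J}\big(1+r^{-1/2}\langle t,z_l\rangle\big)=\sum_\alpha H_\alpha\frac{t^\alpha}{\alpha!}.$$

The Poisson identity $\mathbb E\prod_{l\le J}h(z_l)=\exp\big(r(\mathbb Eh(z)-1)\big)$ gives

$$\mathbb EF_tF_{t'}=e^{\langle t,t'\rangle},\qquad\mathbb EF_te^{\langle\theta,\bar x\rangle}=e^{\langle t,\psi(\theta)\rangle}\,\mathbb Ee^{\langle\theta,\bar x\rangle},$$

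where

$$\psi(\theta)=\sqrt r\;\mathbb E\big[z\,e^{\langle\theta,z\rangle/\sqrt r}\big]=\theta+\sum_{b\ge3\text{ odd}}\frac{\mathbb E[z\langle\theta,z\rangle^b]}{b!\,r^{(b-1)/2}} .$$

All exponential moments of $J$ are finite, so we may compare coefficients. This yields

$$\mathbb EH_\alpha H_\beta=\alpha!\,\mathbb 1_{\alpha=\beta},\qquad\mathbb EH_\alpha e^{\langle\theta,\bar x\rangle}=\psi(\theta)^\alpha\,\mathbb Ee^{\langle\theta,\bar x\rangle}. \tag{23}$$

Let $\chi$ be the formal inverse of $\psi$, and write $\chi_e(t)=\sum_\alpha c_{e,\alpha}t^\alpha$. Set

$$\varphi_e=\sum_{|\alpha|\le D}c_{e,\alpha}H_\alpha .$$

By (23), the Taylor series of $\mathbb E\varphi_ee^{\langle\theta,\bar x\rangle}$ and $\theta_e\,\mathbb Ee^{\langle\theta,\bar x\rangle}$ agree up to degree $D$. This is (22).

To estimate the coefficients, we use the equation

$$\chi_e(t)=t_e-\sum_{b\ge3\text{ odd}}\frac{\mathbb E[z_e\langle\chi(t),z\rangle^b]}{b!\,r^{(b-1)/2}} . \tag{24}$$

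Define $\gamma_1=1$ and, for $a\ge2$,

$$\gamma_a=\sum_{b\ge3\text{ odd}}\frac1{b!}\sum_{a_1+\dots+a_b=a}\gamma_{a_1}\cdots\gamma_{a_b},$$

where all $a_j\ge1$. Note that $\gamma_a=0$ for even $a$. We claim that the part of $\chi_e$ of degree $a$ has the form

$$r^{-(a-1)/2}\sum_{z_{e_1}\cdots z_{e_a}=z_e}c(e_1,\dots,e_a)\,t_{e_1}\cdots t_{e_a},\qquad|c(e_1,\dots,e_a)|\le\gamma_a . \tag{25}$$

The sum is over ordered sequences, and the constraint is an equality of characters.

The claim follows from (24) by induction on $a$. Indeed, fix a sequence and split it into consecutive blocks of lengths $a_1,\dots,a_b$. The product of the characters in a block determines at most one coordinate of $\chi$ from which that block can come. Thus each splitting contributes at most $\gamma_{a_1}\cdots\gamma_{a_b}/b!$ to the coefficient.

The series $\gamma(u)=\sum_a\gamma_au^a$ solves $\gamma=u+\sinh\gamma-\gamma$. Since $\frac12+\sinh1-1<1$, induction shows that its partial sums at $u=1/2$ are at most one. Hence $\gamma_a\le2^a$.

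By (25), the series $\chi_e$ and $\chi_{e'}$ have no monomial in common when $e\ne e'$. The variables $\varphi_e$ are therefore orthogonal.

Next we count the sequences in (25). In each mode, the coordinates of $e,e_1,\dots,e_a$ can be matched in equal pairs. Hence there are at most $\big(a!!\,k^{(a-1)/2}\big)^d$ such sequences. A monomial $t^\alpha$ of degree $a$ comes from $a!/\alpha!$ sequences, so the Cauchy–Schwarz inequality gives

$$\sum_{|\alpha|=a}\alpha!\,c_{e,\alpha}^2\le a!\,\gamma_a^2\,(a!!)^d\big(k^{d/2}/r\big)^{a-1}\le\eta^{a-1}\qquad(a\le D\text{ odd}).$$

For $a\ge3$, we used $a!\le D^{a-1}$, $a!!\le D^{(a-1)/2}$ and $4^a\le8^{a-1}$. Summing over odd $a$ and applying (23) completes the proof. □

*Proof of Theorem 1.3.* Restrict $A$ to $(\mathbb R^k)^{\otimes d}$ and discard the other coordinates of $f$. This can only reduce the error. Define

$$h(\bar x)=\bar x-k^{d/2}f(k^{-d/2}A\bar x),$$

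so that $\|h(\bar x)\|_2^2=k^d\|x-f(Ax)\|_2^2$.

Let $P$ be the orthogonal projection onto the kernel of $A$. Then $\operatorname{tr}P\ge k^d-m$. Since $AP=0$, the divergence of $Ph$ is identically $\operatorname{tr}P$. By (22),

$$\operatorname{tr}P=\mathbb E\langle P\varphi,h(\bar x)\rangle .$$

The orthogonality in Lemma 4.1 gives $\mathbb E\|P\varphi\|_2^2\le\operatorname{tr}P/(1-\eta^2)$. The Cauchy–Schwarz inequality therefore yields

$$\mathbb E\|h(\bar x)\|_2^2\ge(1-\eta^2)\operatorname{tr}P\ge(1-\eta^2)(k^d-m).$$

Dividing by $k^d$ proves the theorem. □
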